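# Optimal stealthy attacks on the control channel of linear systems with non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an adversary who perturbs the input of a stable linear system and trades the mean-square state, weighted by a factor $\beta$, against the information rate available to a detector. For Gaussian noise, Russo and Proutiere computed the best deterministic attack and the best Gaussian attack, and showed that the second is better. We treat general noise and all randomized, history-dependent attacks. We determine the threshold $\beta^\star$ beyond which the long-run problem is unbounded. Below it, an optimal Markov attack exists and strictly outperforms deterministic attacks. Our main result is a converse to the Gaussian theory. For regular noise and an invertible closed-loop matrix, Gaussian attacks are optimal if and only if the noise is Gaussian along the actuated directions. This holds for each $\beta<\beta^\star$ and each horizon $2\le T\le\infty$. Examples show that Gaussian attacks can lose an arbitrarily large factor, and that some condition on the closed loop is necessary.

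## 1 Introduction

Feedback controllers often send their commands over channels that an adversary can alter. Process noise hides such alterations, so the victim has to detect them statistically. The Kullback–Leibler (KL) rate between the attacked and nominal trajectories governs the asymptotic detection delay [8], which makes it a natural price for an attack.

Russo and Proutiere [13] developed this approach for Markov decision processes. Their Theorem 1 concerns linear systems with Gaussian noise. It solves the attack problem within two families, deterministic and Gaussian, and proves that the Gaussian family does strictly better when $\beta$ is below a bound defined through a Riccati equation. They leave aside optimization over all attack distributions, which leads to an integral equation. They also ask whether randomization can change the admissible range of $\beta$.

Under Gaussian noise, the restriction to Gaussian attacks can be justified by maximum entropy. For other noise that argument fails, and the value function need not be quadratic. A vulnerability analysis based on Gaussian attacks may then underestimate the adversary.

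We remove the Gaussian assumption from both the attack and the noise. We prove that randomization never changes the threshold on $\beta$ and always improves the value below it. We construct an optimal attack and, for a broad class of noise laws, identify exactly when it is Gaussian.

*Structure of the paper.* Section 2 reviews earlier work and fixes the model. Section 3 states the results, and Section 4 gives examples. The proofs are collected in the appendix.

## 2 Related work and preliminaries

**Attacks under Gaussian noise.** Apart from [13], the closest work is by Bai, Pasqualetti and Gupta [2], who find optimal KL-stealthy actuator attacks for right-invertible systems. Related trade-offs are obtained in [18] for finite-horizon LQG control and in [5] by spectral methods. Recent papers consider nonlinear [10] and partially observed [19] systems driven by Brownian motion. The maximum-entropy argument for Gaussian attacks is standard in this literature, and we claim no novelty for that direction, which is Theorem 1(d). To our knowledge, the results for non-Gaussian noise and the converse are new.

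**Attacks in other models.** Santi, Chen and Gündüz [14] prove a square-root law for covert control of finite Markov decision processes. Non-Gaussian noise is allowed in [9], which schedules attacks on a remote estimator against specified families of detectors.

**Borrowed tools.** Our one-step problem is a capacity–cost problem for an additive channel, and Proposition 2 adapts the classical optimality condition for such problems [15, 4]. We also use Willems' available storage [17], the equality case of the Stam–Blachman inequality [3], and a variant of the regular densities of Polyanskiy and Wu [11]. The $H_\infty$ norm in (4) is familiar from risk-sensitive control [6].

**Linear system.** The victim applies $u_t=Kx_t$ to $x_{t+1}=Ax_t+B(u_t+\bar u_t)+w_t$, and the adversary chooses $\bar u_t$. The matrix $B\in\mathbb R^{n\times m}$ has full column rank and $L=A+BK$ is Schur. With $v_t=B\bar u_t\in\mathcal V:=\operatorname{range}B$,
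$$x_{t+1}=Lx_t+v_t+w_t,\qquad x_0=0. \tag{1}$$
The $w_t$ are independent copies of a vector $w$ with density $p=e^{-U}$. We write
$$p_v=p(\cdot-v),\qquad \Phi(v)=\mathrm{KL}(p_v,p),\qquad \tilde f(y)=\mathbb Ef(y+w).$$
The letters $c,C$ denote positive constants that may change between lines. The following assumption is in force throughout.

**Assumption 1.** The density $p$ is positive, continuous and bounded, with mean zero and finite covariance. The function $\Phi$ is finite and continuous on $\mathcal V$.

## 3 Optimal attacks under general noise

### 3.1 The attack problem

An *attack* is any square-integrable $\mathcal V$-valued process $(v_t)$ such that $w_t$ is independent of $(v_0,\dots,v_t,w_0,\dots,w_{t-1})$. Let $\mu_t$ be the conditional law of $v_t$ given $x_0,\dots,x_t$. Given these states, the residual $x_{t+1}-Lx_t$ has density $\mu_t*p$. Put $D(\mu)=\mathrm{KL}(\mu*p,p)$. The adversary minimizes
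$$J_T=I_T-\beta X_T,\qquad I_T=\frac1T\sum_{t=0}^{T-1}\mathbb ED(\mu_t),\qquad X_T=\frac1T\sum_{t=1}^T\mathbb E|x_t|^2. \tag{2}$$
This is the objective of [13], with the first action also charged, since otherwise it would be free.

An attack is *deterministic* if every $\mu_t$ is a point mass. It is *Gaussian* if every $\mu_t$ is a possibly degenerate Gaussian law, whose mean and covariance may depend arbitrarily on the history. We denote the infima of (2) over all attacks, Gaussian attacks and deterministic attacks by
$$J_T^\star\le J^\star_{g,T}\le J^\star_{d,T}.$$
For $T=\infty$, each value is defined as the lower limit of its finite-horizon values.

### 3.2 The admissible range of $\beta$

The threshold is defined by a problem with no feedback and no randomization.

**Definition 1 (Threshold).** Let $\beta^\star$ be the supremum of the $b\ge0$ for which there is a constant $C_b$ such that
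$$\sum_{t=0}^{N-1}\Phi(v_t)\ \ge\ b\sum_{t=1}^N|y_t|^2-C_bN \tag{3}$$
for all $N$ and all $v_0,\dots,v_{N-1}\in\mathcal V$, where $y_0=0$ and $y_{t+1}=Ly_t+v_t$.

**Proposition 1.** *Let $\ell=\liminf\Phi(v)/|v|^2$ as $|v|\to\infty$ in $\mathcal V$. Then $\beta^\star=0$ if and only if $\ell=0$, and $\beta^\star=\infty$ if and only if $\ell=\infty$. If $\Phi(Bu)=\frac12u^\top Ru+o(|u|^2)$ at infinity, with $R\succ0$, then*
$$\beta^\star=\frac12\Big(\max_{s\in\mathbb C,\ |s|=1}\big\|(sI-L)^{-1}BR^{-1/2}\big\|\Big)^{-2}. \tag{4}$$

For instance, $\beta^\star=0$ for Laplace noise, and $\beta^\star=\infty$ for $p\propto e^{-|z|^4}$. If $U(z)=\frac12z^\top\Theta z+o(|z|^2)$ with $\Theta\succ0$, then (4) holds with $R=B^\top\Theta B$. The matrix $\Theta$ describes the tails and need not be the inverse covariance.

### 3.3 Optimal stealthy attacks

**The one-step problem.** Let $\mathcal P$ be the set of laws on $\mathcal V$ with $m_2(\mu):=\int|v|^2d\mu<\infty$. For a convex function $h$ of at most quadratic growth, define
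$$Q_h(x,\mu)=\beta|x|^2+\int\tilde h(Lx+v)\,d\mu(v)-D(\mu),\qquad \mathcal Th(x)=\sup_{\mu\in\mathcal P}Q_h(x,\mu).$$
The function $Q_h$ is concave in $\mu$, and its maximizers are characterized as follows.

**Proposition 2.** *Let $\mu\in\mathcal P$ satisfy $D(\mu)<\infty$, and write $\mu*p=e^{-W}$. Then $\mu$ maximizes $Q_h(x,\cdot)$ if and only if there is a constant $\gamma$ such that*
$$\tilde h(Lx+v)+\tilde W(v)-\tilde U(v)\le\gamma\quad\text{for all }v\in\mathcal V, \tag{5}$$
*with equality $\mu$-almost everywhere. In that case $\gamma=\mathcal Th(x)-\beta|x|^2$.*

**Two properties of the noise.** The characterization of Gaussian attacks uses two further notions.

**Definition 2 (Regular density).** A density $e^{-U}$ is *regular* if $U\in C^1$, $U(z)\ge c|z|^2-C$ and $|\nabla U(z)|\le C(1+|z|)$.

Finite mixtures of nondegenerate Gaussians are regular. So is the sum of a nondegenerate Gaussian vector and an independent bounded vector.

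**Definition 3 (Gaussian along $\mathcal V$).** The noise is *Gaussian along $\mathcal V$* if there is $R\succ0$ such that $u\mapsto U(z+Bu)-\frac12u^\top Ru$ is affine for every $z\in\mathbb R^n$.

The law $\mathcal N(0,\Sigma)$ has this property with $R=B^\top\Sigma^{-1}B$. When $B$ is invertible, only Gaussian laws have it.

**Theorem 1.**

**(a) Threshold.** *If $\beta>\beta^\star$, then $J^\star_\infty=J^\star_{g,\infty}=J^\star_{d,\infty}=-\infty$. If $0<\beta<\beta^\star$, all three values are bounded uniformly in $T$.*

*In the remaining parts, let $0<\beta<\beta^\star$ and $2\le T\le\infty$.*

**(b) Optimal attack.** *Set $h_0(x)=\beta|x|^2$ and $h_{j+1}=\mathcal Th_j-\mathcal Th_j(0)$. These functions are convex with quadratic growth, and there is another such function $h_\infty$ with $\mathcal Th_\infty=h_\infty+\lambda$ for some $\lambda\in\mathbb R$. For $0\le j\le\infty$, the function $Q_{h_j}(x,\cdot)$ has a maximizer $\phi_j(x)$ that is Borel in $x$. For finite $T$, the attack $v_t\sim\phi_{T-1-t}(x_t)$ attains $J^\star_T$. Under the stationary attack $v_t\sim\phi_\infty(x_t)$, the objective converges to $J^\star_\infty=-\lambda$.*

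**(c) Randomization always helps.** *We have $J^\star_T<J^\star_{d,T}$.*

**(d) Gaussian noise.** *If the noise is Gaussian along $\mathcal V$, then $J^\star_T=J^\star_{g,T}$. For finite $j$, one can take $\phi_j(x)$ to be the law of $B\bar u$, where*
$$\bar u\sim\mathcal N\big(\beta F_j^{-1}B^\top P_jLx,\ \tfrac12F_j^{-1}-R^{-1}\big),\qquad F_j=\tfrac12R-\beta B^\top P_jB,$$
$$P_0=I,\qquad P_{j+1}=I+L^\top P_jL+\beta L^\top P_jBF_j^{-1}B^\top P_jL.$$

**(e) Converse.** *Suppose that $\beta^\star=\infty$, or that $p$ is regular and $\mathcal V\subseteq\operatorname{range}L$. If the noise is not Gaussian along $\mathcal V$, then $J^\star_T<J^\star_{g,T}$.*

For Gaussian noise, parts (c) and (d) give $J^\star_T=J^\star_{g,T}<J^\star_{d,T}$, also at infinite horizon. For invertible $B$, the formulas in (d) reduce to those of [13]. Part (a) answers the question raised there about randomization and the range of $\beta$.

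Under the hypotheses of (e), optimality of Gaussian attacks for a single pair $(\beta,T)$ forces the noise to be Gaussian along $\mathcal V$. Nonlinear means and history-dependent covariances do not close the gap.

## 4 Examples

### 4.1 A two-dimensional system

The example in [13] has invertible $B$ and
$$L=\begin{bmatrix}0.035&0.045\\0.075&0.1\end{bmatrix}.$$
Since $L$ has nonnegative entries, the maximum in (4) for $\mathcal N(0,I)$ noise is attained at $s=1$. Hence $\beta^\star=\frac12\sigma_{\min}(I-L)^2\approx0.3736$, consistent with the value $0.373$ reported there.

Now let the noise be $(1-\epsilon)\mathcal N(0,I)+\epsilon\mathcal N(0,9I)$, with $0<\epsilon<1$. The threshold is divided by nine, however small $\epsilon$ is. Since $L$ is invertible, Gaussian attacks are strictly suboptimal at every $\beta$ below the new threshold.

### 4.2 Gaussian attacks can lose an arbitrarily large factor

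The loss in Theorem 1(e) can be large even when the log-density is uniformly close to a Gaussian one.

**Proposition 3.** *Let $n=1$, $B=1$, $|L|<1$ and $p(z)\propto\exp(-z^2/2+\eta\cos\omega z)$, with $0<\eta\le1$. Let $J^0$ be the long-run value of (2) without an attack. There is $C=C(L,\eta)$ such that, for all sufficiently large $\omega$,*
$$\limsup_{\beta\downarrow0}\frac{J^0-J^\star_{g,\infty}}{J^0-J^\star_\infty}\le\frac C{\omega^2}.$$

A small Gaussian perturbation shifts or blurs the ripple in $p$, and the detector notices this. An occasional jump by a full period preserves the ripple.

### 4.3 A deadbeat loop

The range condition in Theorem 1(e) cannot be omitted.

**Proposition 4.** *Let $n=1$, $B=1$ and $L=0$. For every $\beta>0$, there is a regular, centered, non-Gaussian density $p$ with $\beta<\beta^\star$ for which independent $\mathcal N(0,1)$ attacks are optimal at every horizon.*

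## 5 Conclusions

The threshold on $\beta$ and the benefit of randomization both extend to general noise. The optimality of Gaussian attacks does not: under the hypotheses of Theorem 1(e), it characterizes noise that is Gaussian along the actuated directions. For other noise, the worst-case attack is given by the dynamic program in Theorem 1(b). Natural next problems are partial observation and the design of the victim's controller against this attack.

## Appendix

### Broader impact

A description of optimal attacks could assist an adversary. It also tells a designer when testing against Gaussian attacks gives false assurance.

### Limitations of the work

Both parties know the model and observe the state. The critical value $\beta=\beta^\star$ is not treated. For general noise, the optimal attack is characterized by a dynamic program and condition (5), without a closed form. When $\beta^\star<\infty$, the converse is proved only for regular densities.

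### A.1 The threshold

Since $L$ is Schur, the trajectories in Definition 1 satisfy $\sum_{t\le N}|y_t|^2\le C\sum_{t<N}|v_t|^2$.

*Proof of Proposition 1.* Taking $N=1$ in (3) gives $\beta^\star\le\ell$. If $0\le a<\ell$, then $\Phi(v)\ge a|v|^2-C_a$, so the energy bound above gives $\beta^\star\ge a/C$. This proves both equivalences.

Under the last hypothesis, $|\Phi(Bu)-\frac12u^\top Ru|\le\epsilon\,u^\top Ru+C_\epsilon$ for every $\epsilon>0$. Replacing $\Phi(Bu)$ by $\frac12u^\top Ru$ therefore leaves $\beta^\star$ unchanged. For this quadratic, scaling the inputs shows that (3) holds with some $C_b$ exactly when it holds with $C_b=0$. Thus $(2\beta^\star)^{-1/2}$ is the $\ell^2$ gain from $R^{1/2}u$ to $y$. By Parseval's identity, this gain is the maximum in (4). ∎

*Proof of Theorem 1(a) for $\beta>\beta^\star$.* Fix $b\in(\beta^\star,\beta)$. For every $a>0$, there is a block $v_0,\dots,v_{N-1}$ with
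$$\sum_{t<N}\Phi(v_t)-bY\le-aN,\qquad Y=\sum_{t=1}^N|y_t|^2.$$
Repeat this block, inserting $k$ zeros after each copy. At the start of each copy, the noise-free state $\xi$ satisfies $|\xi|\le\sqrt Y\sum_{j\ge k}\|L^j\|$. For a sufficiently large $k$ depending only on $L$ and $b/\beta$, the noise-free energy during each copy is therefore at least $(\sqrt Y-C|\xi|)^2\ge(b/\beta)Y$. Centered noise only increases the expected energy. This deterministic attack satisfies
$$\limsup_TJ_T\le-\frac{aN}{N+k}\le-\frac a{1+k},$$
and $a$ is arbitrary. ∎

### A.2 The one-step problem

Write $\operatorname{Ent}$ for differential entropy. For $\mu\in\mathcal P$, the density $\mu*p$ is bounded and has a finite second moment, so its entropy is finite. Direct calculation and the Gaussian maximum-entropy bound give $\Phi=\tilde U-\operatorname{Ent}(p)$ and
$$D(\mu)=\int\Phi\,d\mu+\operatorname{Ent}(p)-\operatorname{Ent}(\mu*p)\ \ge\ \int\Phi\,d\mu-\frac n2\ln(1+m_2(\mu))-C. \tag{6}$$

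*Proof of Proposition 2.* Put $H(v)=\tilde h(Lx+v)$ and $q=\mu*p$. For every $\nu\in\mathcal P$ with $D(\nu)<\infty$,
$$\int(H+\tilde W-\tilde U)\,d\nu=\int H\,d\nu-D(\nu)+\mathrm{KL}(\nu*p,q). \tag{7}$$
This proves sufficiency and identifies $\gamma$.

Conversely, let $\mu$ be optimal and set $\gamma=\int H\,d\mu-D(\mu)$. For $0<s<1$, let $\mu_s=(1-s)\mu+s\delta_v$ and $q_s=\mu_s*p$. Then
$$D(\mu_s)=(1-s)\big[D(\mu)-\mathrm{KL}(q,q_s)\big]+s\big[\Phi(v)-\mathrm{KL}(p_v,q_s)\big].$$
Comparing $\mu_s$ with $\mu$ gives $H(v)-\Phi(v)+\mathrm{KL}(p_v,q_s)\le\gamma$. Let $s\downarrow0$ and use lower semicontinuity of KL. Since $\mathrm{KL}(p_v,q)=\tilde W(v)-\operatorname{Ent}(p)$, we obtain (5). Taking $\nu=\mu$ in (7) gives equality almost everywhere. ∎

### A.3 Existence of optimal attacks

In A.3–A.5, fix $0<\beta<\beta^\star$.

**Lemma 1.** *There are $\delta,C_1>0$ and a convex function $g$ with $(\beta+\delta)|x|^2\le g(x)\le C|x|^2$ such that*
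$$Q_g(x,\mu)\le g(x)+C_1-\delta|x|^2-\delta m_2(\mu)\qquad\text{for all }x\text{ and }\mu\in\mathcal P. \tag{8}$$

*Proof.* Choose $\beta<b<b'<\beta^\star$. Define
$$S(x)=\sup\Big\{b\sum_{t=0}^N|y_t|^2-\sum_{t<N}\big(\Phi(v_t)+C_{b'}\big)\Big\},$$
where the supremum is over $N\ge0$ and noise-free trajectories with $y_0=x$. The function $S$ is convex, and $N=0$ gives $S(x)\ge b|x|^2$. Since $b|y_t|^2\le b'|y_t-L^tx|^2+C|L^tx|^2$, inequality (3) gives $S(x)\le C|x|^2$. Prepending one input to a trajectory gives
$$S(Lx+v)\le S(x)-b|x|^2+\Phi(v)+C_{b'}.$$
A convex function of quadratic growth has subgradients of linear growth. Hence $\tilde S(y)\le S(y)+C(1+|y|)$.

Take $g=\rho S$ with $\beta/b<\rho<1$. Then
$$\beta|x|^2+\tilde g(Lx+v)-\Phi(v)\le g(x)-(\rho b-\beta)|x|^2-(1-\rho)\Phi(v)+C(1+|x|+|v|).$$
Use $\Phi(v)\ge b'|v|^2-C_{b'}$, integrate against $\mu$, and apply (6). For small $\delta$, the negative quadratic terms absorb the linear and logarithmic terms. ∎

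*Proof of Theorem 1(a) for $\beta<\beta^\star$.* Summing (8) along any attack gives
$$J_T\ge-C_1+\frac\delta T\sum_{t<T}\mathbb E\big(|x_{t+1}|^2+|v_t|^2\big). \tag{9}$$
The zero attack belongs to all three classes and has $J_T\le0$. All three values therefore lie in $[-C_1,0]$. ∎

In each infimum we may thus restrict attention to attacks with $J_T\le0$.

Put $r=\sqrt{C_1/\delta}$ and $\kappa=C_1+\max_{|x|\le2r}g(x)$, and define
$$\mathcal H=\{h:\ h(0)=0,\ \ h-\beta|\cdot|^2\text{ is convex},\ \ h\le g+\kappa\}.$$
Convexity gives $h(x)\ge-h(-x)$, so $|h(x)|\le C(1+|x|^2)$ uniformly on $\mathcal H$. The set $\mathcal H$ is convex and contains $h_0$. By Arzelà–Ascoli, it is compact for locally uniform convergence.

**Lemma 2.** *The map $h\mapsto\mathcal Th-\mathcal Th(0)$ sends $\mathcal H$ into itself. If $\mathcal M\subseteq\mathcal P$ is weakly closed in $\mathcal P$ and contains $\delta_0$, then $\sup_{\mu\in\mathcal M}Q_h(x,\mu)$ is attained and is continuous in $(h,x)\in\mathcal H\times\mathbb R^n$.*

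*Proof.* Let $h^+=\mathcal Th-\mathcal Th(0)$. The function $h^+-\beta|\cdot|^2$ is a supremum of convex functions. By Jensen's inequality, $\mathcal Th(0)\ge\mathbb Eh(w)\ge0$, so (8) gives
$$h^+(x)\le g(x)+\kappa+C_1-\delta|x|^2.$$
For $|x|\ge r$, this is at most $g(x)+\kappa$. For $|x|\le r$, convexity gives $h^+(x)\le\frac12h^+(2x)\le\kappa$. Thus $h^+\in\mathcal H$.

Comparing with $\delta_0$ in (8) allows us to restrict the supremum to
$$m_2(\mu)\le C(1+|x|^2). \tag{10}$$
Sets of the form $\{m_2\le C\}$ are weakly compact. We claim that, on such a set, $Q$ is jointly upper semicontinuous in $(h,x,\mu)$. By (6), there are two terms to check.

- Along a convergent sequence of pairs $(h,x)$, the continuous integrands $\tilde h(Lx+v)-\Phi(v)$ converge locally uniformly. They are uniformly bounded above, by (8) for point masses. Their integrals are therefore upper semicontinuous under weak convergence.
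- We have $\operatorname{Ent}(q)=\int|z|q(z)\,dz-\mathrm{KL}(q,e^{-|z|}/Z)+\ln Z$, where $Z$ is the normalizing constant. The first moment is continuous when second moments are bounded, and KL is lower semicontinuous.

So the supremum is attained and is upper semicontinuous. It is also lower semicontinuous, because $Q_h(x,\mu)$ is continuous in $(h,x)$ for each fixed $\mu$ with $D(\mu)<\infty$, by dominated convergence. ∎

*Proof of Theorem 1(b).* Lemma 2 gives $h_j\in\mathcal H$ for finite $j$. By the Schauder–Tychonoff theorem [1], a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. This gives $h_\infty\in\mathcal H$, with $\lambda=\mathcal Th_\infty(0)\ge0$.

By the proof of Lemma 2, the sets of maximizers are nonempty and compact, and depend upper hemicontinuously on $x$. The Kuratowski–Ryll-Nardzewski theorem [1] gives Borel selections $\phi_j$. By (10), the resulting attacks are square-integrable.

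Put $\Delta_j(x,\mu)=\mathcal Th_j(x)-Q_{h_j}(x,\mu)\ge0$. For every attack and every finite $T$, telescoping gives
$$TJ_T=-\sum_{j<T}\mathcal Th_j(0)+\sum_{t<T}\mathbb E\Delta_{T-1-t}(x_t,\mu_t), \tag{11}$$
$$TJ_T=-T\lambda+\sum_{t<T}\mathbb E\Delta_\infty(x_t,\mu_t)+\mathbb E\big[h_\infty(x_T)-\beta|x_T|^2\big]. \tag{12}$$
Identity (11) proves finite-horizon optimality.

The convex function $h_\infty-\beta|\cdot|^2$ vanishes at zero, so it is at least $-C|x|$. If $J_T\le0$, then (9) gives $\mathbb E|x_T|^2\le CT$. Hence
$$J_T\ge-\lambda+\frac1T\sum_{t<T}\mathbb E\Delta_\infty(x_t,\mu_t)-\frac C{\sqrt T}, \tag{13}$$
and $J^\star_\infty\ge-\lambda$.

Finally, let $G=g+\kappa-h_\infty$, so that $0\le G(x)\le C(1+|x|^2)$. Under $\phi_\infty$, subtracting the fixed-point equation from (8) gives
$$\mathbb EG(x_{t+1})\le\mathbb EG(x_t)+C_1-\delta\mathbb E|x_t|^2\le(1-c)\mathbb EG(x_t)+C.$$
Thus $\mathbb EG(x_t)$ is bounded, and the first inequality then bounds $\mathbb E|x_t|^2$. Identity (12) gives $J_T\to-\lambda$. ∎

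### A.4 Deterministic and Gaussian attacks

**Lemma 3.** *Let $\mathcal M$ be the set of point masses or the set of Gaussian laws on $\mathcal V$. Put $j=0$ if $2\le T<\infty$, and $j=\infty$ if $T=\infty$. Suppose that, for some $x$, no maximizer of $Q_{h_j}(x,\cdot)$ lies in $\mathcal M$. Then the value over the corresponding class of attacks is strictly greater than $J^\star_T$.*

*Proof.* Both classes are weakly closed. By Lemma 2, there are a ball $O$ and $\epsilon>0$ such that $\Delta_j\ge\epsilon$ on $O\times\mathcal M$. Since $p$ is positive and continuous, for each $a>0$ there is $c_a>0$ with
$$\mathbb P(x_{t+1}\in O)\ge c_a\,\mathbb P(|Lx_t+v_t|\le a).$$
If $J_T\le0$, then (9) gives $\sum_{t<T}\mathbb E|Lx_t+v_t|^2\le C_2T$, with $C_2$ independent of the attack and of $T$.

For finite $T$, take $a^2=2C_2T$. Markov's inequality gives $\mathbb P(x_{T-1}\in O)\ge c_a/2$, and (11) gives a gap of at least $\epsilon c_a/(2T)$.

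For the infinite horizon, take $a^2=2C_2$. Then $\sum_{t<T}\mathbb P(x_t\in O)\ge c_a(T/2-1)$, and (13) gives a limiting gap of at least $\epsilon c_a/2$. ∎

*Proof of Theorem 1(c).* By Lemma 3, it suffices to show that a point mass $\delta_\theta$ never maximizes $Q_h(x,\cdot)$ for $h\in\mathcal H$. If it did, (5) would read
$$\Phi(v-\theta)-\Phi(v)\le\gamma-\tilde h(Lx+v)\qquad(v\in\mathcal V).$$
By strong convexity, the right side tends to $-\infty$ as $|v|\to\infty$. This is impossible if $\theta=0$. If $\theta\ne0$, taking $v=-k\theta$ shows that the increments of the finite, nonnegative sequence $\Phi(-k\theta)$ tend to $-\infty$. That is also impossible. ∎

*Proof of Theorem 1(d).* Write $w=Bs+y$ with $y\perp\mathcal V$. Given $y$, the vector $s$ is Gaussian with covariance $R^{-1}$, and the attack shifts only $s$. Let $\bar u$ have law $\nu$, mean $\theta$ and covariance $V$, and let $\mu$ be the law of $B\bar u$. The chain rule and maximum entropy give
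$$D(\mu)=\mathrm{KL}\big(\nu*\mathcal N(0,R^{-1}),\mathcal N(0,R^{-1})\big)\ge\tfrac12\big[\theta^\top R\theta+\operatorname{Tr}(RV)-\ln\det(I+RV)\big],$$
with equality for Gaussian $\nu$.

Suppose inductively that $h_j(x)=\beta x^\top P_jx$. Since $h_j\le g+\kappa$, inequality (8) for $x=0$ and point masses gives $F_j\succ0$. Up to terms independent of $(\theta,V)$, it remains to maximize
$$2\beta\theta^\top B^\top P_jLx-\theta^\top F_j\theta-\operatorname{Tr}(F_jV)+\tfrac12\ln\det(R^{-1}+V).$$
This concave function is maximized at the stated mean and covariance. The covariance is positive definite because $0\prec2F_j\prec R$. Substitution gives $P_{j+1}$. Hence $J^\star_T=J^\star_{g,T}$ for every finite $T$, and therefore for $T=\infty$. ∎

### A.5 Proof of Theorem 1(e)

**The case $\beta^\star=\infty$.** We show that no Gaussian law $\mu$ is a maximizer, so that Lemma 3 applies. Point masses have already been excluded. Any other Gaussian $\mu$ is the law of $v'+se$, where $e\in\mathcal V\setminus\{0\}$ and $s\sim\mathcal N(0,1)$ is independent of $v'$. If $q'$ is the density of $v'+w$, then
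$$e^{s^2/2-W(z+se)}=(2\pi)^{-1/2}\int q'(z+ae)\,e^{sa-a^2/2}\,da.$$
The right side is log-convex in $s$. Hence, for each $v\in\mathcal V$, the function $s\mapsto\tilde W(v+se)-s^2/2$ is concave.

If $\mu$ were optimal, this function would be finite by (5), and so bounded above by an affine function. By Fubini's theorem, there would be a $v$ for which equality in (5) holds at $v+se$ for almost every $s$. This gives $\Phi(v+se)\le C(1+s^2)$, contradicting $\ell=\infty$ in Proposition 1.

**The regular case.** We first record three facts. For $\xi\in\mathcal V$, write $W^*(\xi)=\max_{v\in\mathcal V}\{\xi^\top v-W(v)\}$.

**Lemma 4.** *Let $p=e^{-U}$ be regular.*

1. *If $f$ is locally Lipschitz and $|\nabla f(z)|\le C(1+|z|)$ almost everywhere, then $\tilde f(y)=f(y)+O(1+|y|)$. Moreover, $\tilde f\in C^2$ and*
$$\nabla^2\tilde f(y)=\mathbb E\big[\nabla f(y+w)\nabla U(w)^\top\big].$$
2. *If $\int e^{c|v|^2}d\mu<\infty$ for some $c>0$, then $\mu*p=e^{-W}$ is regular.*
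3. *If $\mu=\mathcal N(\theta,V)$ on $\mathcal V$, then*
$$W^*(\xi)=U^*(\xi)+\tfrac12\xi^\top V\xi+O(1+|\xi|). \tag{14}$$
*The maximizers $v_\xi$ in both transforms satisfy $c|\xi|-C\le|v_\xi|\le C(1+|\xi|)$.*

*Proof.* For part 1, use $|f(y+w)-f(y)|\le C(1+|y|+|w|)|w|$. Then differentiate $\nabla\tilde f(y)=\int\nabla f(z)p(z-y)\,dz$ under the integral, which the Gaussian decay of $p$ and $\nabla p$ permits.

For part 2, let $q=\mu*p$. Splitting the convolution at $|v|=|z|/2$ gives $q(z)\le Ce^{-c|z|^2}$. Jensen's inequality gives $q(z)\ge e^{-C(1+|z|^2)}$. Also, $q\in C^1$ and
$$|\nabla q(z)|\le C\int(1+|z-v|)\,p(z-v)\,d\mu(v).$$
The region $|z-v|\le a(1+|z|)$ contributes at most $C_a(1+|z|)q(z)$. For a large fixed $a$, its complement contributes at most $q(z)$, by the decay of $p$ and the lower bound on $q$.

For part 3, the inequality $\xi^\top v_\xi-W(v_\xi)\ge-W(0)$ gives the upper bound on $|v_\xi|$. The first-order condition gives $|\xi|\le C(1+|v_\xi|)$, which is the lower bound. Next,
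$$\ln\int_{\mathcal V}e^{\xi^\top v-W(v)}dv=W^*(\xi)+O(1+|\xi|).$$
For the lower estimate, integrate over the unit ball around $v_\xi$. For the upper estimate, split at a radius $C(1+|\xi|)$ beyond which the integrand is at most $e^{-c|v|^2}$, and use $W^*\ge-W(0)$. The same statements hold for $U$. Since $q|_{\mathcal V}=\mu*(p|_{\mathcal V})$, the two log-integrals differ by $\xi^\top\theta+\frac12\xi^\top V\xi$. ∎

The bound on $|v_\xi|$ has a consequence that we use twice: if two such potentials differ by $O(1+|v|)$ on $\mathcal V$, their transforms differ by $O(1+|\xi|)$.

Assume now that $J^\star_{g,T}=J^\star_T$. We prove that the noise is Gaussian along $\mathcal V$. From here to the end of A.5, derivatives are taken along $\mathcal V$, and matrices act on $\mathcal V$.

Take $h=h_j$ as in Lemma 3, and put $H=\tilde h|_{\mathcal V}$. By Lemma 4, $H\in C^2$, and $\nabla^2H\succeq2\beta I$. Since $\mathcal V\subseteq\operatorname{range}L$, Lemma 3 shows that, for every $a\in\mathcal V$, the maximum
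$$\gamma(a)=\max_{\mu\in\mathcal P}\Big\{\int H(a+v)\,d\mu(v)-D(\mu)\Big\}$$
is attained by some $\mu_a=\mathcal N(\theta(a),V_a)$. Write $\mu_a*p=e^{-W_a}$.

**Step 1: the covariance is positive definite and independent of $a$.** By (5) and Lemma 4, for each fixed $a$,
$$W_a(v)\le U(v)-\beta|v|^2+O(1+|v|)\qquad(v\in\mathcal V).$$
Evaluating at the maximizer for $U^*(\xi)$ gives
$$W_a^*(\xi)\ge U^*(\xi)+c|\xi|^2-O(1+|\xi|).$$
By (14), $V_a\succ0$. Thus $\mu_a$ has full support in $\mathcal V$, and continuity makes (5) an equality everywhere.

Since $H(a+v)-H(v)=O(1+|v|)$, these equalities give $W_a-W_0=O(1+|v|)$ on $\mathcal V$. Taking transforms and using (14) gives $V_a=V_0=:V$.

Let $\zeta\sim\mathcal N(0,V)$ be independent of $w$, and let $q=e^{-W}$ be the density of $w+\zeta$. We have shown that
$$H(a+v)+\tilde W(v-\theta(a))=\tilde U(v)+\gamma(a)\qquad(a,v\in\mathcal V). \tag{15}$$

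**Step 2: $\tilde U$ and $\tilde W$ are quadratic on $\mathcal V$.** Put $H_V(y)=\mathbb EH(y+\zeta)$ and $\tau(a)=a+\theta(a)$. The function $H_V$ is $C^2$ and strongly convex, so $\nabla H_V$ is a $C^1$ diffeomorphism. The function $\gamma-\beta|\cdot|^2$ is finite and convex. Moreover,
$$\gamma(a')\ge H_V(a'+\theta(a))-D(\mu_a),$$
with equality at $a'=a$. Hence $\nabla H_V(\tau(a))\in\partial\gamma(a)$.

We use Alexandrov's theorem in the following form [16, Theorem 14.25]. For a finite convex function $\gamma$ and almost every $a$, there is a matrix $\nabla^2\gamma(a)$ such that all subgradients at $a'$ equal $\nabla\gamma(a)+\nabla^2\gamma(a)(a'-a)+o(|a'-a|)$. Here $\nabla^2\gamma(a)\succeq2\beta I$. It follows that $\tau$ is differentiable, with invertible derivative, at every point of a set $\Omega\subseteq\mathcal V$ of full measure.

Write $M=\nabla^2H$. Differentiate (15) first in $v$ and then in $a$, at a point $a\in\Omega$. With $y=v-\theta(a)$, this gives
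$$M(y+\tau(a))=\nabla^2\tilde W(y)\,\theta'(a)\qquad\text{for all }y\in\mathcal V. \tag{16}$$
Both factors on the right are invertible, because $M$ is.

Let $\mathcal G$ be the set of $s\in\mathcal V$ for which $\Gamma_s=M(y)^{-1}M(y+s)$ does not depend on $y$. This is a closed additive subgroup. By (16), it contains $\tau(a')-\tau(a)$ whenever $a,a'\in\Omega$. Fix $a\in\Omega$ and $e\in\mathcal V$, and choose $a_k\in\Omega$ with $k(a_k-a)\to e$. The points $k(\tau(a_k)-\tau(a))$ lie in $\mathcal G$ and converge to $\tau'(a)e$. Since $\tau'(a)$ is invertible, $\mathcal G=\mathcal V$.

For all $s\in\mathcal V$ and $k\in\mathbb Z$, the matrix $\Gamma_s^k=M(0)^{-1}M(ks)$ is similar to
$$M(0)^{-1/2}M(ks)M(0)^{-1/2}\succeq\frac{2\beta}{\|M(0)\|}I.$$
Thus $\Gamma_s$ is diagonalizable with positive eigenvalues, and all their positive and negative powers are bounded away from zero. Every eigenvalue is therefore $1$, and $\Gamma_s=I$. Hence $M$ is constant. By (16) and (15), the Hessians $\Lambda_q=\nabla^2\tilde W$ and $\Lambda_p=\nabla^2\tilde U$ are constant on $\mathcal V$.

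**Step 3: equality holds in Stam's inequality.** By Lemma 4, on $\mathcal V$ we have
$$U(v)=\tfrac12v^\top\Lambda_pv+O(1+|v|),\qquad W(v)=\tfrac12v^\top\Lambda_qv+O(1+|v|).$$
Regularity makes both matrices positive definite. Taking transforms and using (14) gives
$$\Lambda_q^{-1}=\Lambda_p^{-1}+V. \tag{17}$$

The same matrices are Fisher informations. Part 1 of Lemma 4, with $f=U$ and $y=0$, gives
$$\Lambda_p=\mathbb E\big[\nabla U(w)\nabla U(w)^\top\big].$$
The function $y\mapsto\mathbb EW(y+w+\zeta)=\mathbb E\tilde W(y+\zeta)$ has Hessian $\Lambda_q$ on $\mathcal V$. Applying the same formula with the regular density $q$ in place of $p$ gives
$$\Lambda_q=\mathbb E\big[\nabla W(w+\zeta)\nabla W(w+\zeta)^\top\big].$$

We finish with the Stam–Blachman argument [3]. Differentiating either factor of the convolution $q$ gives
$$\nabla W(w+\zeta)=\mathbb E[\nabla U(w)\mid w+\zeta]=\mathbb E[V^{-1}\zeta\mid w+\zeta].$$
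Let $Y=\Lambda_p^{-1}\nabla U(w)+\zeta$. By (17), $\mathbb E[Y\mid w+\zeta]=\Lambda_q^{-1}\nabla W(w+\zeta)$. Both $Y$ and this conditional expectation have second-moment matrix $\Lambda_q^{-1}$, so they are equal almost surely. By continuity and full support,
$$\Lambda_p^{-1}\nabla U(z)+v=\Lambda_q^{-1}\nabla W(z+v)\qquad(z\in\mathbb R^n,\ v\in\mathcal V).$$
Comparing the pairs $(z,v)$ and $(z+v,0)$ gives $\nabla U(z+v)=\nabla U(z)+\Lambda_pv$. The noise is therefore Gaussian along $\mathcal V$. ∎

### A.6 Proofs for the examples

*Proof of Proposition 3.* Let $\sigma^2=\mathbb Ew^2$ and $P=1/(1-L^2)$, so that $J^0=-\beta P\sigma^2$. We have $p\le e^2\varphi$, where $\varphi$ is the standard normal density, and (4) gives $\beta^\star=(1-|L|)^2/2$. Below, $C$ is independent of $\omega$, while $C_\omega$ may depend on it.

**A jump attack.** Put $a=2\pi/\omega\le1$. Let the $v_t$ be independent, equal to each of $\pm a$ with probability $s/2$, and zero otherwise. Their law $\mu$ satisfies
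$$\frac{\mu*p}{p}(z)-1=s\big(e^{-a^2/2}\cosh az-1\big).$$
Bounding KL by the $\chi^2$ divergence gives $D(\mu)\le e^2s^2(\cosh a^2-1)\le e^2s^2a^4$. The long-run mean-square state increases by $Psa^2\ge sa^2$. For small $\beta$, we may choose $sa^2=\beta/(2e^2)$, and then
$$J^0-J^\star_\infty\ge\beta^2/(4e^2). \tag{18}$$

**Gaussian attacks.** Let $\mu=\mathcal N(\theta,V)$ and $d=D(\mu)$, and let $\hat p$ be the characteristic function of $w$. Pinsker's inequality gives
$$|\hat p(\xi)|\,\big|1-e^{i\xi\theta-\xi^2V/2}\big|\le\sqrt{2d}.$$
Using $\xi$ near zero shows that $d\to0$ forces $(\theta,V)\to0$. Periodic averaging gives
$$\hat p(\omega)\longrightarrow\frac{\int_0^{2\pi}e^{\eta\cos s}\cos s\,ds}{\int_0^{2\pi}e^{\eta\cos s}\,ds}>0\qquad(\omega\to\infty).$$
For large $\omega$, take $\xi=\omega$ when $d$ is small, and use (6) otherwise. This yields $d_\omega>0$ such that
$$|\theta|+\theta^2+V\le\begin{cases}C\sqrt d/\omega,&d\le d_\omega,\\ C_\omega d,&d>d_\omega.\end{cases} \tag{19}$$

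Fix $\omega$, and consider Gaussian attacks with $J_T\le0$. Write $\theta_t$ for the mean of $\mu_t$, put $d_t=D(\mu_t)$, and set $\langle f\rangle=T^{-1}\sum_{t<T}\mathbb Ef_t$. All $o(1)$ terms below tend to zero as $\beta\downarrow0$, uniformly in $T$ and in the attack.

Inequality (9) at the weight $\beta^\star/2$, together with $I_T\le\beta X_T$, shows that $X_T$ is bounded and $I_T=o(1)$. By (19),
$$\langle v^2\rangle\le(C/\omega+o(1))\sqrt{I_T}.$$
Thus $\langle(x-x^0)^2\rangle=o(1)$, where $x^0$ is the unattacked trajectory driven by the same noise. The fourth moments of $x^0_t$ are bounded, and $\langle\mathbf 1_{d>d_\omega}\rangle\le I_T/d_\omega=o(1)$. Consequently, $\langle x^2\rangle\le C+o(1)$ and $\langle x^2\mathbf 1_{d>d_\omega}\rangle=o(1)$. Applying Cauchy–Schwarz separately in the two cases of (19) gives
$$\langle|x\theta|\rangle\le(C/\omega+o(1))\sqrt{I_T}.$$
Squaring (1) and summing gives $X_T\le P(\sigma^2+2\langle|x\theta|\rangle+\langle v^2\rangle)$. Therefore
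$$J^0-J_T\le\beta(C/\omega+o(1))\sqrt{I_T}-I_T\le\tfrac14\beta^2(C/\omega+o(1))^2.$$
Comparison with (18) proves the claim. ∎

*Proof of Proposition 4.* For $\alpha\in\mathbb R$, put $f_\alpha(z)=\beta z^2+\alpha\cos z$. The kernel
$$e^{-f_\alpha(z)/2}\,\varphi(z-y)\,e^{-f_\alpha(y)/2}$$
is symmetric, strictly positive and square-integrable. The largest eigenvalue of such a kernel is simple and has a positive unit eigenfunction $\psi_\alpha\in L^2(\mathbb R)$ [12, Section XIII.12]. By uniqueness, $\psi_\alpha$ is even. It depends continuously on $\alpha$, because the operator is norm-continuous in $\alpha$ and the eigenvalue is simple and isolated [7].

The even density $p_\alpha\propto e^{-f_\alpha/2}\psi_\alpha$ is then continuous in $\alpha$ in $L^1$, and
$$p_\alpha\propto e^{-f_\alpha}\,(\varphi*p_\alpha). \tag{20}$$
After normalization, $e^{-\beta z^2}(\varphi*p_\alpha)$ is a mixture of normal densities with variance $1/(1+2\beta)$. Its $2\pi$-periodization lies between two positive constants independent of $\alpha$. Hence $\int p_\alpha(z)\cos z\,dz\to\mp1$ as $\alpha\to\pm\infty$. Choose $\alpha$ so that this integral vanishes, and set $p=p_\alpha$. Then $\hat p(1)=0$, so $p$ is not Gaussian and $\mathbb E\cos(v+w)=0$ for every $v$.

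By (20), $p(z)\le Ce^{-\beta z^2}$. Part 2 of Lemma 4, applied to the regular density $\varphi$, shows that $\varphi*p=e^{-W}$ is regular. Since $U=W+f_\alpha+\text{const}$, the density $p$ is regular and $U(z)\ge(\beta+c)z^2-C$. For $L=0$, Definition 1 gives $\beta^\star=\ell>\beta$.

Finally, $L=0$ implies $h_j(x)=\beta x^2$ for all $j\le\infty$. Thus
$$\tilde h_j(v)+\tilde W(v)-\tilde U(v)=\text{const}-\alpha\,\mathbb E\cos(v+w)$$
is constant in $v$. By Proposition 2, $\mathcal N(0,1)$ is a maximizer at every state and every stage. Identities (11) and (12) show that the resulting attack is optimal. ∎
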